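# Optimizing parameters versus activations at prediction time: a central limit theorem for linear and convex quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive bias can be imposed at prediction time by optimizing a model's activations or by *tailoring* its parameters to the query. We prove that tailoring can be exponentially more efficient when the optimization over activations is a linear or convex quadratic program with fixed coefficients. The reason is that such programs obey a central limit theorem. Let the input be a normalized sum of $N$ i.i.d. centered sub-Gaussian vectors, and let a program with $s$ inequalities have a 1-Lipschitz value. Replacing the input by a Gaussian of equal covariance changes the expected value by at most $O((\log^7(sN)/N)^{1/6})$ times the root-mean-square norm of the input. This holds in any dimension and with any number of hidden variables.

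We apply the theorem to distinguishing low-rank from Gaussian $n\times n$ matrices. Linear programs need $\exp(\Omega(n^{1/9}))$ inequalities to resist perturbations of constant relative size, and convex quadratic programs need as many to certify this by a Lipschitz margin. Tailoring a linear denoiser achieves it with $O(n)$ gradient steps.

## 1 Introduction

Optimizing at prediction time lets a model enforce an inductive bias on the query itself. Energy-based models and optimization layers freeze their weights and optimize hidden activations or outputs [2, 3, 17]. Tailoring, introduced by Alet et al. [1], optimizes the parameters on an unsupervised loss. In their physics experiment, tailoring lowered the test error by 7.5%, whereas optimizing the output lowered it by 0.7%.

It is natural to ask whether the choice of variables makes a provable difference. There are two obstacles:

1. Hidden variables are powerful. The value of a linear program with $s$ inequalities can have exponentially many linear pieces, so theorems about polytopes with few facets say little about it.
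2. In high dimension, inputs with the same mean and covariance can be far apart under every coupling. Smoothness alone does not stop a program from distinguishing them.

We address them as follows:

1. We use duality to describe a program by squares and $s$ products of nonnegative functions, however many hidden variables it has.
2. We construct a *signed coupling*. It places the two inputs close together, and its negative part is almost invisible to squares and nonnegative products.

**Optimizing activations.** When frozen weights combine the query and the activations linearly, the query changes only the offsets and linear terms of the inner problem. We show that convex quadratic programs of this kind respond to a long i.i.d. sum almost as they respond to a Gaussian, unless they are extremely large.

**Tailoring parameters.** In tailoring, the optimized variables multiply the query. The inner problem may still be a convex quadratic, but its Hessian depends on the query. This is enough to escape the central limit theorem.

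**Contributions.**

1. A central limit theorem for Lipschitz values of linear and convex quadratic programs, and for nonexpansive compositions of their solution maps. It holds for i.i.d. summands under a moment condition, with logarithmic dependence on size (Theorem 1).
2. A dimension-free signed coupling whose negativity on nonnegative products is exponentially small (Theorem 2).
3. An exponential separation between tailoring and these programs on an explicit robust classification task. For linear programs it persists with $o(d)$ binary variables, where $d$ is the input dimension (Theorem 3).

## 2 Related work

Tailoring [1] and test-time training [21] adapt parameters using unlabeled queries. The theory in [1] concerns generalization and the capacity of normalization parameters. It does not compare tailoring with optimizing activations.

The closest limit theorems concern polytopes with few facets. Harsha, Klivans and Meka [13] proved an invariance principle with polylogarithmic dependence on the number $s$ of facets. Chernozhukov, Chetverikov and Kato [8] obtained the rate $(\log^7(sN)/N)^{1/6}$, which has since been sharpened [9]. Arunachalam and Yao [4] treat a regular class of positive spectrahedra. These results compare probabilities, whereas we compare Lipschitz statistics at the scale of the input. Applying the facet bounds after eliminating hidden variables would generally require $N$ polynomial in $s$. To our knowledge, Theorem 1 is the first such theorem with logarithmic dependence on *extension complexity*, the number of inequalities needed when hidden variables are allowed.

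Our use of duality follows Yannakakis [22]. Testing a nonnegative factorization against a signed measure is an established way to bound extension complexity [5, 6, 16, 20]. Closest to our application, Fawzi [10] showed that approximating the Gaussian width of the trace-one semidefinite matrices within a constant factor takes $\exp(\Omega(n^{1/3}))$ inequalities. Our exponent is smaller, but the theorem covers all distributions satisfying a moment condition, and Corollary 2 gives an asymptotically maximal gap. Hertrich and Loho [14] relate extension complexity to network size.

Theorem 2 uses Lindeberg replacement, as in the invariance principle of Mossel, O'Donnell and Oleszkiewicz [18]. That principle has polynomially small error, while we need to sum errors over exponentially many constraints. Tracking a function together with its derivatives is an idea from Kane [15]. The identity we use for compositions is related to semidefinite Lipschitz certificates [11].

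## 3 A central limit theorem for optimized activations

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The letters $C,c$ denote positive universal constants that may change between occurrences. All proofs are in Appendix B.

### 3.1 Energies and stacks

**Definition 1.** An *energy of size $s\ge1$* is a function $\mathcal E(x,z)$ of an input $x$ and any finite number of hidden variables $z$. On a nonempty polyhedron, defined by at most $s$ linear inequalities and any number of linear equations, it equals a jointly convex polynomial of degree at most two. Elsewhere it is $+\infty$. Its *value* and *correction* are
$$V(x)=\min_z\mathcal E(x,z),\qquad P(x)=\arg\min_y\ \tfrac12|y-x|^2+V(y).$$
We require $V>-\infty$.

A *stack* is a finite composition of corrections $P$, residuals $x\mapsto x-P(x)$, and affine maps of operator norm at most one. Its size is at most $s$ if the sizes of its energies sum to at most $s$.

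A value scores an input, and a correction adjusts it to respect an inductive bias. We place no bound on the coefficients of an energy.

### 3.2 The theorem

**Assumption 1.** The random vectors $\xi,\zeta\in\mathbb R^d$ are centered and have the same covariance $\Sigma$. For an integer $K\ge2$ and some $B\ge1$,
$$\|\langle\xi,w\rangle\|_{2K}\le B\|\langle\xi,w\rangle\|_2\quad\text{for all }w,$$
and likewise for $\zeta$.

Using mutually independent copies, set
$$X=\frac1{\sqrt N}\sum_{i=1}^N\xi_i,\qquad Y=\frac1{\sqrt N}\sum_{i=1}^N\zeta_i,\qquad \delta=\Big(\frac{B^4K^5}{N}\Big)^{1/6}.$$

**Theorem 1.** *Suppose Assumption 1 holds with $K\ge8\log(sN)$.*

*(a) If the value $V$ of an energy of size $s$ is finite and 1-Lipschitz, then*
$$|\mathbb EV(X)-\mathbb EV(Y)|\le C\delta\sqrt{\operatorname{tr}\Sigma}.$$

*(b) Every stack $F$ of size at most $s$ satisfies*
$$|\mathbb EF(X)-\mathbb EF(Y)|+\big|\,\|F(X)\|_2-\|F(Y)\|_2\big|\le C\delta\sqrt{\operatorname{tr}\Sigma}.$$

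Since $\|X\|_2=\sqrt{\operatorname{tr}\Sigma}$, the quantity $\delta$ is a relative error. For sub-Gaussian summands, $B=O(\sqrt K)$ and $\delta=O((\log^7(sN)/N)^{1/6})$.

Call a set a *lift of size $s$* if it is a coordinate projection of a nonempty polyhedron with at most $s$ inequalities. The nearest-point map onto a lift is a correction. Applying part (b) to its residual gives a statement with no Lipschitz hypothesis.

**Corollary 1.** *Under the assumptions of Theorem 1, every lift $\mathcal P$ of size $s$ satisfies*
$$\big|\,\|\operatorname{dist}(X,\mathcal P)\|_2-\|\operatorname{dist}(Y,\mathcal P)\|_2\big|\le C\delta\sqrt{\operatorname{tr}\Sigma}.$$

## 4 Signed couplings

Theorem 1 would be immediate if $X$ and $Y$ could be coupled closely. The example in Section 5 shows that this can be impossible. We therefore allow the coupling to take negative values.

**Theorem 2.** *Suppose Assumption 1 holds and $\delta\le c$. There is a square-integrable real random variable $\varrho$ with $\mathbb E[\varrho\mid X]=\mathbb E[\varrho\mid Y]=1$ such that $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\varrho\,\cdot\,]$ has the following properties:*

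1. $\tilde{\mathbb E}|X-Y|^2\le C\delta^2\operatorname{tr}\Sigma$.
2. *$\tilde{\mathbb E}(f(X)-g(Y))^2\ge0$ for all $f(X),g(Y)\in L^4$.*
3. *For all nonnegative $\alpha(X),\beta(Y)\in L^2$,*
$$\tilde{\mathbb E}[\alpha(X)\beta(Y)]\ge-CNe^{-K/4}\|\alpha(X)\|_2\|\beta(Y)\|_2.$$

For $\Sigma=I$, the coupling is
$$\varrho=\prod_{i=1}^{\ell}\big(1+\rho\langle\xi_i,\zeta_i\rangle\big),\tag{1}$$
with $\rho$ slightly below one and $\ell$ slightly below $N$.

The difficulty is property 3. We use the $N-\ell$ spare summands to smooth $\alpha$ and to define its derivatives. Nonnegativity makes these derivatives small compared with the smoothed value, up to an exponentially small error. Exchangeability shows that the same derivatives control the effect of replacing an active summand. We record value and derivatives in a convex potential that increases by only an exponentially small amount at each replacement.

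## 5 Applications

### 5.1 Tailoring for robust classification

Let $U_1,U_2\in\mathbb R^{n\times N}$ and $Y\in\mathbb R^{n\times n}$ have independent standard Gaussian entries, and put
$$X=U_1U_2^\top/\sqrt N.\tag{2}$$
Take $N=\lfloor n/16\rfloor$. The task is to classify an input drawn from the law of $X$ or of $Y$, each with probability one half. Both classes have identity covariance and norm close to $n$. *Robust accuracy at radius $r$* is the probability of being correct on the entire Frobenius ball of radius $r$ around the input.

We tailor the linear model $f_\theta(x)=\theta x$, with $\theta\in\mathbb R^{n\times n}$, using the denoising loss (cf. [7])
$$\mathcal L^{\rm tailor}(x,\theta)=\mathbb E_Z|f_\theta(x+Z)-x|^2=|\theta x-x|^2+n|\theta|^2,$$
where $Z$ is standard Gaussian.

> **Algorithm 1.** Given $x$, start at $\theta=0$. Take $120n$ gradient steps on $\mathcal L^{\rm tailor}(x,\cdot)$ with step size $1/(2|x|^2+2n)$. Predict "low rank" if the final loss is at most $(0.4n)^2$, and "Gaussian" otherwise.

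An *$(s,k)$ linear classifier* outputs one label if there exist real hidden variables $z$ and $b\in\{0,1\}^k$ such that $(x,z,b)$ lies in a fixed polyhedron with $s$ inequalities. Otherwise it outputs the other label. This covers thresholded linear energies with $k$ binary latent variables.

**Theorem 3.** *Let $n$ be sufficiently large, and put $\gamma=Cn^{5/6}\log^{3/2}(sn)$. On this task:*

*(a) Algorithm 1 has robust accuracy at least $1-C/n$ at radius $n/10$.*

*(b) Every $(s,k)$ linear classifier has robust accuracy at most $\frac12+C/n$ at radius $\gamma+C\sqrt k$.*

*(c) Let $F$ be a finite 1-Lipschitz value or a scalar stack, of size at most $s$. For any threshold $t$, the probability of classifying correctly with margin $|F-t|\ge\gamma$ is at most $\frac12+C/n$.*

To match tailoring, a linear classifier thus needs $\exp(\Omega(n^{1/9}))$ inequalities or $\Omega(n^2)$ binary variables. The bound holds however the classifier is trained.

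### 5.2 Linear relaxations of a low-rank bias

**Corollary 2.** *Let $2\le N\le n$. Suppose a lift $\mathcal P$ of size $s$ contains all $n\times n$ matrices of rank at most $N$ and Frobenius norm at most one. For a standard Gaussian matrix $Y$,*
$$\mathbb E\sup_{Z\in\mathcal P}\langle Y,Z\rangle\ge n\Big(1-C\,\frac{\log^{3/2}(sN)}{N^{1/6}}\Big).$$

Over the low-rank matrices themselves, the expected supremum is at most $\sqrt N\,\mathbb E\|Y\|_{\rm op}\le2\sqrt{nN}$. Over the entire unit ball it is at most $n$. When $\log(sN)=o(N^{1/9})$, the relaxation therefore does asymptotically no better than discarding the rank constraint.

## 6 Discussion

### 6.1 Broader impact

Convex inner problems are attractive when predictions need guarantees. Our results show that the choice of optimized variables affects which guarantees are attainable. They concern a synthetic task and do not establish the robustness of deployed systems.

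### 6.2 Limitations

The lower bounds do not cover programs whose matrices depend on the query, general nonconvex energies, or semidefinite programs. In particular, they do not cover the nonconvex conservation loss of [1]. Nor do they cover unconstrained networks, which can imitate Algorithm 1.

The proof uses identically distributed summands. We do not know whether the exponents $1/6$ and $1/9$ are optimal.

### 6.3 Conclusion

On long i.i.d. sums with light tails, the Lipschitz statistics computed by moderately sized convex quadratic programs with fixed coefficients are determined, to leading order, by mean and covariance. Hidden variables do not change this. Tailoring the parameters of a linear model does.

## A Interpretation of the conditions

The minima in Definition 1 are attained whenever they are finite. This is the Frank–Wolfe theorem: a quadratic bounded below on a nonempty polyhedron attains its infimum there.

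An input-convex ReLU network with $h$ units is the value of an energy of size $2h$ [3]. Projection onto linear conservation laws is a correction, as is the ReLU itself. Stacks therefore include spectrally normalized ReLU networks. These are universal [12], so some restriction on size is necessary.

The factor $\sqrt{\operatorname{tr}\Sigma}$ cannot be dropped. The function $d^{-1/2}\sum_j|x_j|$ is a 1-Lipschitz value of size $2d$. For i.i.d. coordinates, its expectations differ by $\sqrt d$ times the one-dimensional difference.

## B Proofs

We use the following inequality of Rio [19]. If $p\ge2$ and $\mathbb E[g\mid f]=0$, then
$$\|f+g\|_p^2\le\|f\|_p^2+(p-1)\|g\|_p^2.\tag{3}$$

### B.1 Proof of Theorem 2

For $m=(h,v)\in\mathbb R\times\mathbb R^D$ with $D\ge2$, write $r=|v|$ and define
$$\Psi(m)=\begin{cases}h^2+r^2,&h\le-r,\\ 2r^2e^{-1-h/r},&h>-r.\end{cases}$$
The second expression is read as zero when $r=0$.

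For $r>0$, put $w=(1+h/r)_+$ and $\nu=v/r$. For an increment $z=(a,y)$, let $y_\parallel=\langle y,\nu\rangle$ and $y_\perp=y-y_\parallel\nu$, and define
$$\|z\|_m^2=(a-wy_\parallel)^2+|y|^2+w|y_\perp|^2\le2(1+w)^2|z|^2.\tag{4}$$

**Lemma 4.**

1. *Where $r>0$, $\Psi$ is $C^2$ and $\nabla^2\Psi(m)[z,z]=2e^{-w}\|z\|_m^2$.*
2. *$\Psi$ is convex, has a 6-Lipschitz gradient, and satisfies $\Psi\ge h_-^2$.*
3. *There is a universal $C_1\ge2$ with the following property. If $r>0$, $C_1b\le\frac12$ and $\|z^\circ\|_m\le br$, then*
$$(1-C_1b)\nabla^2\Psi(m)\preceq\nabla^2\Psi(m+z^\circ)\preceq(1+C_1b)\nabla^2\Psi(m).$$

*Proof.* Write $\Psi=r^2g(t)$ with $t=h/r$. The two formulas for $g$ agree to second order at $t=-1$. Differentiation gives the Hessian form
$$g''(a-ty_\parallel)^2+2g'(a-ty_\parallel)y_\parallel+2gy_\parallel^2+(2g-tg')|y_\perp|^2,$$
where $g,g',g''$ are evaluated at $t$. Substituting $g=1+t^2$ or $g=2e^{-1-t}$ proves part 1.

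By (4), the Hessian lies between $0$ and $4(1+w)^2e^{-w}I\preceq6I$. Thus $\Psi$ and $3|m|^2-\Psi$ are convex on every line avoiding the axis $v=0$. Such lines are dense and $\Psi$ is continuous, so both functions are convex everywhere. This gives the gradient bound. For $-1<t<0$ we have $g(t)\ge-2t\ge t^2$, which completes part 2.

For part 3, rescale so that $r=1$. Write $z^\circ=(a^\circ,y^\circ)$, $u=y^\circ_\parallel$ and $p=|y^\circ_\perp|$. Then $|a^\circ-wu|$, $|y^\circ|$ and $\sqrt w\,p$ are at most $b\le1/4$. With primes denoting quantities at $m+z^\circ$,
$$r'=1+u+O(p^2),\qquad \nu'-\nu=y^\circ_\perp/r'+O(p^2)\nu.$$
If $h\ge-1$, then
$$h'+r'-wr'=a^\circ-wu+u+O((1+w)p^2)=O(b).$$
If $h<-1$, then $w=0$ and $h'+r'\le Cb$. In both cases $w'=w+O(b)$.

For any $z=(a,y)$,
$$w|\langle y,\nu'-\nu\rangle|\le Cwp|y_\perp|+Cwp^2|y|\le Cb\|z\|_m.$$
Hence $a-wy_\parallel$ changes by $O(b\|z\|_m)$. Also, $|y_\perp|$ changes by $O(p|y|)$, so $w|y_\perp|^2$ changes by $O(b\|z\|_m^2)$. Both $\|z\|_m^2$ and $e^{-w}$ therefore change by a factor $1+O(b)$. ∎

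The next lemma replaces an arbitrary function of one summand by its slightly shrunk linear part. It does not require the nonlinear part to be small.

**Lemma 5.** *Suppose Assumption 1 holds with $\Sigma=I$. Given $\eta>0$, put $b=40KB\eta$, $\varepsilon=C_1b$ and $\rho=1-\varepsilon$, and suppose $\varepsilon\le\frac12$. Fix $m=(h,v)$. Let $z=z(\xi)$ be centered and square-integrable, and suppose $W=\mathbb E[z\xi^\top]$ satisfies $|W|\le2\eta r$. Then*
$$\mathbb E\Psi(m+\rho W\zeta)\le\mathbb E\Psi(m+z)+CB^2e^{-K/2}\,\mathbb E|z|^2.$$

*Proof.* If $W=0$, use Jensen's inequality. Otherwise $r>0$. Define
$$G(z)=\Psi(m+z)-\Psi(m)-\langle\nabla\Psi(m),z\rangle.$$
This function is convex, with $0\le G(z)\le3|z|^2$. It suffices to compare $\mathbb EG(\rho W\zeta)$ with $\mathbb EG(z)$.

Bessel's inequality gives $|W|^2\le\mathbb E|z|^2$. For $u=W\xi$ or $W\zeta$, Minkowski's inequality applied to $|u|^2$ gives $\|u\|_{2K}\le B|W|$. Call $u$ *small* if $|u|\le eB|W|$. Then
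$$\mathbb E\big[|u|^2\mathbf 1\{u\text{ not small}\}\big]\le B^2e^{2-2K}|W|^2.\tag{5}$$
A small $u$ satisfies $|u|\le6B\eta r\le r/50$.

*Case $w>K$.* Within distance $r/50$ of $m$ we have $w'\ge0.9K$, so the Hessian has norm at most $Ce^{-K/2}$. Together with (5), this gives $\mathbb EG(\rho W\zeta)\le CB^2e^{-K/2}|W|^2$. Since $G\ge0$, the claim follows.

*Case $w\le K$.* By (4), every small $u$ has $\|u\|_m\le br/2$. Let $Q(z)=e^{-w}\|z\|_m^2\le3|z|^2$, with bilinear form $Q(\cdot,\cdot)$. Lemma 4 gives
$$\rho Q(z)\le G(z)\le(1+\varepsilon)Q(z)\qquad\text{when }\|z\|_m\le br.\tag{6}$$
We claim that for every $z$ and every $u$ with $\|u\|_m\le br/2$,
$$G(z)\ge\rho\big(2Q(u,z)-Q(u)\big).\tag{7}$$
For $\|z\|_m\le br$, this follows from (6) and $Q(z-u)\ge0$. For larger $z$, convexity along the ray from zero and (6) give
$$G(z)\ge\rho e^{-w}br\|z\|_m\ge2\rho Q(u,z).$$

Apply (7) with $u=W\xi\,\mathbf 1\{W\xi\text{ small}\}$. Since $z-W\xi$ is uncorrelated with $\xi$, we have $\mathbb EQ(W\xi,z)=\mathbb EQ(W\xi)$. By (5) and Cauchy–Schwarz,
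$$\mathbb EG(z)\ge\rho\,\mathbb EQ(W\xi)-CBe^{-K}\mathbb E|z|^2.$$
In the other direction, (5) and (6) give
$$\mathbb EG(\rho W\zeta)\le(1+\varepsilon)\rho^2\,\mathbb EQ(W\zeta)+CB^2e^{-2K}\mathbb E|z|^2.$$
The two expectations of $Q$ are equal, and $(1+\varepsilon)\rho\le1$. ∎

*Proof of Theorem 2.* Whiten the summands on the range of $\Sigma$. From now on $\xi_i,\zeta_i$ have identity covariance, and $X,Y$ are their normalized sums multiplied by $\Sigma^{1/2}$. Set
$$M=\lceil\delta^2N\rceil,\qquad \ell=N-M,\qquad \eta=16BK^{3/2}/\sqrt M.$$
Take $\varepsilon,\rho$ from Lemma 5 and $\varrho$ from (1). Since $B^2K^{5/2}=\delta^3\sqrt N$, we have $\varepsilon\le C\delta^2$. For small enough $c$, it follows that $\varepsilon\le1/2$ and $K+1\le M\le2\delta^2N<N$.

**Marginals and properties 1 and 2.** Centering gives the marginal conditions. Expanding (1) gives $\tilde{\mathbb E}\langle X,Y\rangle=\rho(\ell/N)\operatorname{tr}\Sigma$, which proves property 1.

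Let $T_i$ replace the variable $\xi_i$ by $\zeta_i$ according to
$$T_i\phi=\mathbb E_i\phi+\rho\,\mathbb E_i[\phi\,\xi_i^\top]\zeta_i,$$
where $\mathbb E_i$ averages over $\xi_i$. By Bessel's inequality, $T_i$ is a contraction on $L^2$. So is
$$\Pi f:=\mathbb E[\varrho f(X)\mid\zeta_1,\dots,\zeta_N]=T_1\cdots T_\ell\,\mathbb E[f(X)\mid\xi_1,\dots,\xi_\ell].$$
Property 2 follows from $\tilde{\mathbb E}(f-g)^2=\mathbb Ef^2+\mathbb Eg^2-2\mathbb E[g\,\Pi f]$.

For property 3, let $\alpha\ge0$ with $\|\alpha(X)\|_2=1$. Define tensors
$$A_j=\mathbb E[\alpha(X)\,\xi_{\ell+1}\otimes\cdots\otimes\xi_{\ell+j}\mid\xi_1,\dots,\xi_\ell],\qquad0\le j\le K+1,$$
and put
$$J_0=\big(A_0,(\eta^{-j}A_j)_{j=1}^K\big),\qquad J_i=T_iJ_{i-1}.$$
The first coordinate of $J_\ell$ is $\Pi\alpha$.

**The initial potential.** Condition on $\xi_1,\dots,\xi_\ell$, and let $\sigma^2$ be the conditional expectation of $\alpha(X)^2$.

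Any polynomial $U$ that is affine in each spare summand can be written as $U_0+\sum_aU_a\xi_{N,a}$, where $U_0,U_a$ do not depend on $\xi_N$. Inequality (3), Assumption 1 and Minkowski's inequality give
$$\|U\|_{2K}^2\le\|U_0\|_{2K}^2+2KB^2\sum_a\|U_a\|_{2K}^2.$$
By induction, $\|U\|_{2K}\le(2KB^2)^{j/2}\|U\|_2$ if $U$ is homogeneous of degree $j$.

For $A_j\ne0$, take $U$ to be the average of $\langle A_j/|A_j|,\xi_{i_1}\otimes\cdots\otimes\xi_{i_j}\rangle$ over all $j$-element sets of spare indices. Exchangeability gives $\mathbb E[\alpha U]=|A_j|$, and orthogonality gives $\|U\|_2^2=\binom Mj^{-1}\le(j/M)^j$. In particular,
$$|A_j|^2\le(j/M)^j\sigma^2.\tag{8}$$
Since $\alpha\ge0$, interpolation between $L^1$ and $L^2$ gives
$$\|\alpha\|_{2K/(2K-1)}\le A_0^{1-1/K}\sigma^{1/K}\le e(A_0+e^{-K}\sigma).$$
Hölder's inequality and the choice of $\eta$ now yield
$$\eta^{-j}|A_j|\le e(A_0+e^{-K}\sigma)\Big(\frac{\sqrt j}{11K}\Big)^j.$$
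The last factors sum to at most $1/(10K)$ over $1\le j\le K$. The second component of $J_0$ therefore has norm
$$r\le\frac{A_0+e^{-K}\sigma}{2K}\le\sigma.$$
If $A_0\ge e^{-K}\sigma$, then $A_0\ge Kr$. Otherwise $r\le e^{-K}\sigma$. In both cases $\Psi(J_0)\le e^{-K}\sigma^2$. Removing the conditioning and using contractivity,
$$\mathbb E\Psi(J_0)\le e^{-K},\qquad\mathbb E|J_i|^2\le2\quad\text{for all }i.\tag{9}$$

**One replacement.** For $i\le\ell$ and $j\le K$, exchanging $\xi_i$ with $\xi_{\ell+j+1}$ gives
$$\mathbb E_i[A_j\otimes\xi_i]=\mathbb E_iA_{j+1}.\tag{10}$$
Let $\bar A_j=T_1\cdots T_{i-1}\mathbb E_iA_j$, and fix all variables other than $\xi_i,\zeta_i$. Write
$$m=\mathbb E_iJ_{i-1},\qquad z=J_{i-1}-m,\qquad W=\mathbb E_i[z\xi_i^\top].$$
Then $J_i=m+\rho W\zeta_i$ and $m=(\bar A_0,(\eta^{-j}\bar A_j)_{j=1}^K)$. Operators on different variables commute, so (10) shows that the blocks of $W$ are $\eta^{-j}\bar A_{j+1}$ for $0\le j\le K$. With $r$ now the norm of the second component of $m$,
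$$|W|^2=\eta^2r^2+t^2,\qquad t=\eta^{-K}|\bar A_{K+1}|.$$
By (8) and contractivity, the unconditional expectation satisfies
$$\mathbb Et^2\le\Big(\frac{K+1}{\eta^2M}\Big)^K\le e^{-K}.$$

If $t\le\eta r$, apply Lemma 5. Otherwise $|W|^2\le2t^2$, and Lemma 4 with Jensen's inequality gives
$$\mathbb E_{\zeta_i}\Psi(J_i)\le\Psi(m)+6t^2\le\mathbb E_i\Psi(J_{i-1})+6t^2.$$
Averaging over the other variables and using (9),
$$\mathbb E\Psi(J_i)\le\mathbb E\Psi(J_{i-1})+CB^2e^{-K/2}.$$

**Conclusion.** Since $B^2\le N$, summing over $i$ gives
$$\mathbb E(\Pi\alpha)_-^2\le\mathbb E\Psi(J_\ell)\le CN^2e^{-K/2}.$$
For $\beta\ge0$ we have $\tilde{\mathbb E}[\alpha\beta]=\mathbb E[\beta\,\Pi\alpha]\ge-\|(\Pi\alpha)_-\|_2\|\beta\|_2$. This is property 3. ∎

### B.2 Proof of Theorem 1

**The duality identity.** Write the energy as a quadratic $q(\omega)$ with Hessian $H\succeq0$, subject to $A\omega\le a$ and linear equations, where $\omega=(x,z)$. Let $g\in\partial V(x)$, and let $\omega$ attain $V(x)$. Then $\omega$ minimizes $q(x',z')-\langle g,x'\rangle$ over the polyhedron.

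The constraints are linear, so there is a multiplier $\lambda\ge0$ with $\lambda^\top(a-A\omega)=0$ such that $\nabla q(\omega)-(g,0)+A^\top\lambda$ is orthogonal to all differences of feasible points. Expanding $q$ at a point $\omega'$ attaining $V(x')$ gives
$$V(x')-V(x)-\langle g,x'-x\rangle=\tfrac12|H^{1/2}(\omega'-\omega)|^2+\sum_{i=1}^s\lambda_i\,(a-A\omega')_i.\tag{11}$$
Each term of the sum is a product of nonnegative factors, one depending on each point. The choices of $g,\omega,\lambda$ can be made semialgebraic, and hence measurable.

Adding (11) to its reverse at the points $p=P(x)$ and $p'=P(x')$, with subgradients $g=x-p$ and $g'=x'-p'$, expresses $\langle g-g',p-p'\rangle$ as a squared difference plus $2s$ nonnegative products. Moreover,
$$|x-x'|^2=|p-p'|^2+|g-g'|^2+2\langle g-g',p-p'\rangle.$$
An affine layer with linear part $L$ decreases squared distance by $|(I-L^\top L)^{1/2}(x-x')|^2$. Telescoping through a stack therefore gives
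$$|x-x'|^2=|F(x)-F(x')|^2+|R(x)-R(x')|^2+\sum_{i=1}^{2s}\alpha_i(x)\beta_i(x')\tag{12}$$
for a vector-valued $R$ and nonnegative $\alpha_i,\beta_i$. In particular, $F$ and $R$ are 1-Lipschitz.

If $\delta>c$, both parts follow from Lipschitz continuity and $\mathbb E|X-Y|^2=2\operatorname{tr}\Sigma$. Otherwise, take the coupling of Theorem 2. By property 2, $(\tilde{\mathbb E}|u|^2)^{1/2}$ is a Hilbert seminorm on vector functions $u=f(X)+g(Y)$ with $f,g\in L^4$. Also, $sNe^{-K/4}\le1/N$.

**Part (a).** Here $|g|\le1$, so each term on the right of (11) is at most $2|x-x'|$. Thus $H^{1/2}\omega$ has at most linear growth and lies in $L^4$. By independence, each product either vanishes almost surely at $(X,Y)$ or has factors whose $L^2$ norms multiply to at most $2\sqrt{2\operatorname{tr}\Sigma}$. Applying $\tilde{\mathbb E}$ to (11) gives
$$\mathbb EV(Y)-\mathbb EV(X)\ge\tilde{\mathbb E}\langle g(X),Y-X\rangle-\frac CN\sqrt{\operatorname{tr}\Sigma}\ge-C\delta\sqrt{\operatorname{tr}\Sigma}.$$
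The last step uses Cauchy–Schwarz for the seminorm and property 1. Exchanging $X$ and $Y$ gives the reverse bound.

**Part (b).** Applying (3) with $p=4$ to each coordinate gives $\|X-Y\|_4^2\le CB^2\operatorname{tr}\Sigma$. Each product in (12) is at most $|x-x'|^2$, so the same argument yields
$$\tilde{\mathbb E}|F(X)-F(Y)|^2\le C(\delta^2+B^2/N)\operatorname{tr}\Sigma\le C\delta^2\operatorname{tr}\Sigma.$$
Cauchy–Schwarz against constant vectors bounds the difference of means. The triangle inequality for the seminorm bounds the difference of $L^2$ norms. ∎

### B.3 Proof of Theorem 3

We first record two facts about (2), valid for $2\le N\le n$.

The summands of $X$ are products $\xi=u_1u_2^\top$ of independent Gaussian vectors and have identity covariance. Gaussian hypercontractivity gives $\|\langle\xi,W\rangle\|_{2K}\le2K|W|$. Theorem 1 therefore applies with Gaussian $\zeta$, $K=\lceil8\log(sN)\rceil$ and $B=2K$, and
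$$\delta\sqrt{\operatorname{tr}\Sigma}\le Cn\log^{3/2}(sN)N^{-1/6}.\tag{13}$$

For any real 1-Lipschitz $f$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}f(Y)\le1,\qquad\operatorname{Var}f(X)\le\frac{\mathbb E\|U_1\|_{\rm op}^2+\mathbb E\|U_2\|_{\rm op}^2}{N}\le\frac{Cn}N.\tag{14}$$
For the rest of this proof $N=\lfloor n/16\rfloor$, so both variances are bounded.

**Part (a).** Let $S(x)^2=\min_\theta\mathcal L^{\rm tailor}(x,\theta)$, with $S\ge0$. The minimizer $\theta_x=xx^\top(xx^\top+nI)^{-1}$ satisfies $\|I-\theta_x\|_{\rm op}\le1$. For every fixed $\theta$ satisfying this bound, $\sqrt{\mathcal L^{\rm tailor}(\cdot,\theta)}$ is 1-Lipschitz. Their infimum $S$ is therefore 1-Lipschitz.

In terms of the singular values $\sigma_j$ of $x$,
$$S(x)^2=n\sum_j\frac{\sigma_j^2}{\sigma_j^2+n}.$$
Hence $S(X)\le\sqrt{nN}\le n/4$. For $Y$, we have $\mathbb E\sum\sigma_j^2=n^2$ and $\mathbb E\sum\sigma_j^4=n^2(2n+1)$. Cauchy–Schwarz gives
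$$\mathbb ES(Y)^2\ge\frac{n\,(\mathbb E\sum_j\sigma_j^2)^2}{\mathbb E\sum_j\sigma_j^2(\sigma_j^2+n)}=\frac{n^3}{3n+1}.$$
By (14), with probability at least $1-C/n^2$ we have $S(Y)\ge0.55n$ and $|X|,|Y|\le2n$.

The loss is $2n$-strongly convex and $2(|x|^2+n)$-smooth in $\theta$. For $|x|\le3n$, the final loss of Algorithm 1 thus exceeds its minimum by at most
$$9n^2\Big(1-\frac1{10n}\Big)^{120n}\le10^{-4}n^2.$$
Its square root lies in $[S(x),S(x)+0.01n]$. After any perturbation of norm at most $0.1n$, this square root is at most $0.36n$ for the first class and at least $0.45n$ for the second. The threshold $0.4n$ separates them.

**Part (b).** The feasible inputs form a union of at most $2^k$ lifts of size $s$. Let $Z\in\{X,Y\}$ be the class assigned to this union, and $Z'$ the other class. If $Z$ lies in the union with probability below $1/n$, the claim is immediate. Assume otherwise.

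We show that one of the lifts, $\mathcal P$, satisfies
$$\Pr\big[\operatorname{dist}(Z,\mathcal P)\le C\sqrt{k+\log n}\,\big]\ge\tfrac12.\tag{15}$$
By Gaussian concentration, a standard Gaussian vector lies within $\sqrt{2\log(1/p)}+2$ of any set of measure $p$ with probability at least $3/4$. For $Z=Y$, apply this to a lift of measure at least $2^{-k}/n$.

For $Z=X$, consider the event $\mathcal G=\{\|U_1\|_{\rm op},\|U_2\|_{\rm op}\le3\sqrt n\}$. It has probability at least $1-2e^{-n/2}$, and the map (2) is $C$-Lipschitz on it. Some lift has a preimage in $\mathcal G$ of measure at least $2^{-k}/(2n)$. Applying concentration to this preimage and intersecting with $\mathcal G$ proves (15).

Equations (14) and (15) give $\|\operatorname{dist}(Z,\mathcal P)\|_2\le C\sqrt{k+\log n}$. By Corollary 1 and (13),
$$\mathbb E\operatorname{dist}(Z',\mathcal P)\le\gamma/2+C\sqrt k,$$
provided the constant in $\gamma$ is large enough. By (14) and Chebyshev's inequality, $Z'$ lies within $\gamma+C\sqrt k$ of $\mathcal P$ with probability at least $1-C/n$. Every point of $\mathcal P$ receives the label of $Z$, which proves the claim.

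**Part (c).** By Theorem 1 and (13), the two means of $F$ differ by at most $\gamma$. The half-lines $(-\infty,t-\gamma]$ and $[t+\gamma,\infty)$ are $2\gamma$ apart. At least one class therefore has its mean at distance at least $\gamma/2$ from its assigned half-line. By (14), it reaches that half-line with probability at most $C/n$. ∎

### B.4 Proof of Corollary 2

The lift $n\mathcal P$ contains every matrix of rank at most $N$ and norm at most $n$. Thus $\operatorname{dist}(X,n\mathcal P)\le(|X|-n)_+$. Since $\mathbb E|X|\le n$, equation (14) bounds the $L^2$ norm of this distance by $C\sqrt{n/N}$. Corollary 1 and (13) give
$$\|\operatorname{dist}(Y,n\mathcal P)\|_2\le Cn\log^{3/2}(sN)N^{-1/6}.$$
Choosing the point of $n\mathcal P$ nearest to $Y$ shows that
$$n\sup_{Z\in\mathcal P}\langle Y,Z\rangle\ge|Y|^2-|Y|\operatorname{dist}(Y,n\mathcal P).$$
Take expectations, apply Cauchy–Schwarz, and use $\mathbb E|Y|^2=n^2$. ∎
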